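# Degree-based goodness-of-fit tests for arbitrary independent random graphs: exact conditions, Edgeworth expansion and estimated probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouadah, Robin and Latouche test the fit of a heterogeneous Erdős–Rényi model with the degree mean square. They state its asymptotic normality for edge probabilities bounded away from 0 and 1, and in some sparse regimes. We remove all restrictions on the true and the tested probabilities, and prove a one-term Edgeworth expansion with an explicit remainder and an absolute constant. It identifies the leading term of the normal approximation error, and yields a test whose level error on dense graphs is $O(n^{-1})$ instead of $n^{-1/2}$. When the variance of the sum of squares diverges, we give a necessary and sufficient condition for asymptotic normality. We also find the null distribution of the plug-in test under a logistic model, which these authors left open. It is not always standard normal, and we show how to correct it.

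**Keywords:** degree mean square; Edgeworth expansion; goodness-of-fit; Lindeberg condition; random graphs.

## 1 Introduction

Networks observed in the social and life sciences are seldom homogeneous. A few nodes may have very many neighbours while most have almost none. A natural check of a model for such data compares each degree with its predicted value. Calibrating this check requires a distribution theory that tolerates very unequal degrees.

The degree variance was studied as an index of heterogeneity by Snijders (1981). Bloznelis (2005) proved its asymptotic normality in the Erdős–Rényi model. Ouadah, Robin and Latouche (2020), hereafter ORL, generalized it to the degree mean square
$$W=\frac1n\sum_i(D_i-\mu_i^0)^2 .$$
Their main result for independent edges (their Theorem 2) states that $W$ is asymptotically normal when the probabilities stay in $[c,1-c]$. It gives no rate, and does not cover estimated probabilities.

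Our notation follows theirs. Under $HER(\mathbf p)$, the edge indicators $Y_{ij}$ of a simple graph on $\{1,\dots,n\}$ are independent Bernoulli variables with means $p_{ij}$. The degree $D_i=\sum_{j\ne i}Y_{ij}$ has mean $\mu_i$ under the true matrix $\mathbf p$, and mean $\mu_i^0$ under the tested matrix $\mathbf p^0$. We put $\Delta_i=\mu_i-\mu_i^0$, and write $\mathbb S$ for the standard deviation and $\Phi$ for the standard normal distribution function. The letter $C$ denotes absolute constants, and subscripts indicate any dependence.

Since $W$ is a quadratic polynomial in independent variables, the closest general results concern quadratic forms. De Jong (1987) gave sufficient conditions for their normality. Götze and Tikhomirov (1999), Shao and Zhang (2019) and Privault and Serafin (2022) bounded the Kolmogorov distance through the largest eigenvalue or fourth-order quantities. These are first-order upper bounds, and Section 2.3 shows that they can miss the true rate for $W$. Bhattacharya et al. (2022) characterized the limits of forms with 0/1 coefficients in i.i.d. variables with a fixed law. On Gaussian chaos, Nourdin and Peccati (2015) found the optimal rate in terms of cumulants.

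For subgraph counts in graphon models, Chatterjee et al. (2025) proved central limit theorems in sparse regimes. Zhang and Xia (2022) obtained Edgeworth expansions when the latent node variables drive the fluctuations. We know of no earlier expansion, or necessary and sufficient condition, for $W$ under arbitrary edge probabilities.

Section 2 deals with a given matrix $\mathbf p^0$. The expansion and the normality criterion are proved in Section 2.1, tests are derived in Section 2.2, and sparse graphs are examined in Section 2.3. Section 3 treats estimated probabilities. Two lemmas are proved in the Appendix. The exchangeable models of ORL are not considered.

## 2 Independent random graph models

The entries of $\mathbf p$ and $\mathbf p^0$ are arbitrary in $[0,1]$ and may depend on $n$. We only exclude the case where $W$ is constant. The setting of ORL will serve for comparison.

**Assumption 1.** All $p_{ij}$ belong to $[c,1-c]$, for a fixed $c>0$.

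### 2.1 Asymptotic normality

Let $e,f$ denote pairs of nodes, and write $e\sim f$ if they share exactly one node. Let $A$ be the 0/1 matrix of this relation. Set
$$X_e=Y_e-p_e,\qquad s_e=p_e(1-p_e),\qquad \Sigma=\operatorname{diag}(s_e),\qquad a_{ij}=1-2p_{ij}+\Delta_i+\Delta_j .$$
Because $X_e^2=s_e+(1-2p_e)X_e$, expanding the squares gives the Hoeffding decomposition used by ORL:
$$nW=2\sum_es_e+\sum_i\Delta_i^2+2Q(X),\qquad Q(x)=a^\top x+\tfrac12x^\top Ax. \tag{1}$$
Define
$$v_i=\sum_{e\ni i}s_e,\qquad u_i=\sum_{e\ni i}s_e(v_i-s_e),\qquad b_i=\sum_{e\ni i}s_ea_e,\qquad w_e=\sum_{f\sim e}s_f .$$
Thus $v_i$ is the variance of $D_i$. With $v_*=\max_iv_i$, we have $w_e\le2v_*$ and $\sum_es_ew_e=\sum_iu_i$. The variance of $Q=Q(X)$ is
$$B^2=\sum_es_ea_e^2+\frac12\sum_iu_i .$$
Hence $\mathbb SW=2B/n$, and the standardized statistic is $Z=(W-\mathbb EW)/\mathbb SW=Q/B$. We write $d_K=\sup_x|\mathbb P(Z\le x)-\Phi(x)|$.

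The results involve a skewness coefficient, the weight of the largest node and a Lyapunov ratio over the edges:
$$\gamma=\frac1{B^3}\sum_i(3b_i^2+u_iv_i),\qquad \theta=\frac{1+v_*}B,\qquad \lambda=\frac1B+\frac1{B^3}\sum_es_e\big(|a_e|^3+w_e^{3/2}\big).$$
Put $\varepsilon=\lambda+\theta\gamma$, and note that
$$\lambda\le\big(1+\max_e|a_e|+3\sqrt{v_*}\big)/B. \tag{2}$$

We shall derive a differential equation for the characteristic function of $Z$, in the manner of Tikhomirov (1980). Its error terms are controlled by showing that $e^{\mathrm i\tau Z}$ is almost orthogonal to all polynomials of low degree when $\tau$ is large. That step uses the following inequality.

**Theorem 1** (Boucheron et al., 2005, Theorem 2). *Let $T$ be a function of independent variables $\zeta=(\zeta_f)$. Let $T^{(f)}$ be its value when $\zeta_f$ is replaced by an independent copy. Then, for $q\ge2$,*
$$\|T-\mathbb ET\|_q^2\le Cq\,\Big\|\sum_f\mathbb E\big[(T-T^{(f)})^2\mid\zeta\big]\Big\|_{q/2}.$$

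**Remark 1.** We also use three classical facts (see Petrov, 1995, and Feller, 1971).

- *Rosenthal's inequality.* For independent centred $\xi_e$ and $r\ge2$, $\mathbb E|\sum\xi_e|^r\le C_r\{(\sum\mathbb E\xi_e^2)^{r/2}+\sum\mathbb E|\xi_e|^r\}$.
- *Esseen's inequality.* Let $F_1$ be a distribution function, and $F_2$ a differentiable function of bounded variation with the same limits at $\pm\infty$. If $\varphi_1,\varphi_2$ are their Fourier–Stieltjes transforms, then for all $T>0$, $\sup|F_1-F_2|\le C\int_{-T}^T|\varphi_1-\varphi_2|\,|\tau|^{-1}d\tau+C\sup|F_2'|/T$.
- *Cramér's theorem.* If a sum of two independent variables is normal, then each is normal or constant.

Lemmas 1 and 2 and Theorems 2 and 3 below hold for $Z=Q/B$ with *any* real vector $a$. Let $P=A\Sigma$, $|x|_r=(\sum_es_e|x_e|^r)^{1/r}$, and
$$c_k=B^{-k-2}a^\top\Sigma P^ka,\qquad r_k=B^{-k}\operatorname{tr}P^k .$$

**Lemma 1.**

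(a) *$v_*\le\max(1/2,2B)$, $v_*^3\le1+2\gamma B^3$ and $\gamma\le6v_*/B$. In particular $\gamma^2\le6\varepsilon$.*

(b) *$|Px|_r\le2v_*|x|_r$ for $r\ge1$.*

(c) *$r_1=0$, $c_0+r_2/2=1$ and $|3c_1+r_3-\gamma|\le C/B$.*

(d) *If $B\ge1$, then $\theta^4+c_2+r_4\le C\varepsilon$.*

Let $\mathbb E^*$ denote any expectation in which at most two coordinates of $X$ (possibly none) are frozen at values in $[-1,1]$.

**Lemma 2.** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. If $\varepsilon\le\varepsilon_0$ and $|\tau|\le\varepsilon_0/\varepsilon$, then every polynomial $H$ of degree at most 3 satisfies*
$$\big|\mathbb E^*\big[H(X)e^{\mathrm i\tau Q(X)/B}\big]\big|\le\kappa\,\big(\mathbb E^*|H(X)|^2\big)^{1/2},\qquad\kappa=C(1+|\tau|)^{-5}.$$

Our main result is the following.

**Theorem 2.** *Let $\Psi_\gamma(x)=\Phi(x)+\frac\gamma6(1-x^2)\Phi'(x)$. For all $n$, $\mathbf p$ and $\mathbf p^0$, under $HER(\mathbf p)$,*
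$$\sup_x\big|\mathbb P(Z\le x)-\Psi_\gamma(x)\big|\le C(\lambda+\theta\gamma).$$
*Consequently,*
$$\Big|d_K-\frac\gamma{6\sqrt{2\pi}}\Big|\le C(\lambda+\theta\gamma).$$

*Proof.* The second bound follows from the first, since $|(1-x^2)\Phi'(x)|$ is largest at $0$. The first supremum is at most $1+\gamma\le1+\sqrt{6\varepsilon}$, so we may assume $\varepsilon\le\varepsilon_0$. Then $B\ge1$ and $v_*\le2B$.

Fix $|\tau|\le\varepsilon_0/\varepsilon$. Put $t=\tau/B$, $F=e^{\mathrm itQ}$ and
$$\varphi=\mathbb EF,\qquad m_e=\mathbb E[X_eF],\qquad M_{ef}=\mathbb E[X_eX_fF].$$
The partial derivative of $Q$ in coordinate $e$ is $G_e=a_e+(AX)_e$, which does not involve $X_e$. Set $\eta_e=1+|a_e|+\sqrt{w_e}$. Rosenthal's inequality gives
$$(\mathbb EG_e^4)^{1/2}\le C(a_e^2+w_e+\sqrt{w_e}),\qquad(\mathbb E^*G_e^6)^{1/6}\le C\eta_e .$$

*Step 1: integration by parts.* For smooth $h$ on $[-1,1]$, we have $\mathbb E[X_eh(X_e)]=s_e\int_{-p_e}^{1-p_e}h'$. Therefore
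$$|\mathbb E[X_eh(X_e)]|\le s_e\sup|h'|,\qquad|\mathbb E[X_eh(X_e)]-s_e\mathbb Eh'(X_e)|\le s_e\sup|h''|. \tag{3}$$
Define a vector $\rho$ and a matrix $R$ by
$$m=\mathrm it\Sigma(\varphi a+Am)+\rho,\qquad M=\varphi\Sigma+\mathrm it\Sigma(am^\top+AM)+R. \tag{4}$$
Let $h(x)$ be the mean of $F$ when $X_e$ is frozen at $x$. By (3) and Lemma 2,
$$|m_e|\le C\kappa|t|s_e\eta_e,\qquad|\rho_e|\le C\kappa t^2s_e(a_e^2+w_e+\sqrt{w_e}). \tag{5}$$
For $e\ne f$, the same argument applied to $X_fF$ gives $|R_{ef}|\le s_et^2\sup|\mathbb E^*[X_fG_e^2F]|$, where $X_e$ is frozen. Now use the first inequality of (3) in coordinate $f$. The derivative of $G_e^2F$ in that coordinate is $(2A_{ef}G_e+\mathrm itG_e^2G_f)F$, so Lemma 2 yields
$$|R_{ef}|\le C\kappa t^2s_es_f\big(A_{ef}\eta_e+|t|\eta_e^2\eta_f\big). \tag{6}$$
On the diagonal, $R_{ee}=(1-2p_e)m_e-\mathrm its_e\mathbb E[X_eG_eF]$, whence
$$|R_{ee}|\le C\kappa|t|s_e\eta_e. \tag{7}$$

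*Step 2: summing the errors.* Let $0\le k\le2$. By (5), Hölder's inequality and Lemma 1(b),
$$|(P^ka)^\top\rho|\le C\kappa t^2B^k\Big\{|a|_3\big(|a|_3^2+|\sqrt w|_3^2\big)+|a|_2|\sqrt w|_2\Big\}\le C\kappa\tau^2\lambda B^{k+1}. \tag{8}$$
The matrices $A_j=P^jA$ are symmetric with nonnegative entries. Since row $e$ of $P$ sums to $w_e\le2v_*$,
$$(A_j)_{ef}\le(2v_*)^j,\qquad\sum_f(A_j)_{ef}s_f\le(2v_*)^jw_e .$$
Also $(A_0)_{ee}=0$, and $(A_j)_{ee}\le(2v_*)^{j-1}w_e$ for $j\ge1$. From the definition of $\lambda$,
$$\sum_es_ew_e\eta_e\le C\lambda B^3,\qquad\sum_es_ew_e\eta_e^3\le C\lambda B^4 .$$
Using (6), (7) and $\eta_e^2\eta_f\le\eta_e^3+\eta_f^3$, we get
$$|\operatorname{tr}(A_kR)|\le C\kappa B^k\sum_es_ew_e\Big\{\Big(t^2+\frac{|t|}B\Big)\eta_e+|t|^3\eta_e^3\Big\}\le C\kappa(1+|\tau|)^3\lambda B^{k+1}. \tag{9}$$

*Step 3: iteration.* Put $z=\mathrm i\tau$, $\ell_k=B^{-k-1}(P^ka)^\top m$ and $q_k=B^{-k-1}\operatorname{tr}(A_kM)$. By (4), (8) and (9), the relations
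$$\ell_k=zc_k\varphi+z\ell_{k+1},\qquad q_k=r_{k+1}\varphi+z\ell_{k+1}+zq_{k+1}$$
hold for $k=0,1,2$, up to errors $O(\kappa\lambda(1+|\tau|)^3)$. We have $\mathbb E[ZF]=\ell_0+q_0/2$. Successive substitution and Lemma 1(c) give
$$\mathbb E[ZF]=\Big(z+\frac{z^2}2(3c_1+r_3)+2z^3c_2\Big)\varphi+\frac{z^3}2(5\ell_3+q_3)+O\big(\kappa\lambda(1+|\tau|)^5\big). \tag{10}$$
Lemmas 1 and 2 show that $|\varphi|\le\kappa$. Since $|Pa|_2^2=B^4c_2$, they also give
$$|\ell_3|\le\kappa B^{-4}|P^3a|_2\le4\kappa\theta^2\sqrt{c_2}\le C\kappa\varepsilon .$$
To bound $q_3=B^{-4}\mathbb E[(X^\top A_3X)F]$, we use the orthogonality of the Hoeffding components:
$$\mathbb E(X^\top A_3X)^2\le(\operatorname{tr}P^4)^2+2\operatorname{tr}P^8+\sum_es_e(A_3)_{ee}^2\le3(\operatorname{tr}P^4)^2+8v_*^3\operatorname{tr}P^4 .$$
Here $P$ has real eigenvalues, namely those of $\Sigma^{1/2}A\Sigma^{1/2}$. Hence
$$|q_3|\le\kappa(3r_4^2+8\theta^3r_4/B)^{1/2}\le C\kappa\varepsilon .$$

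*Step 4: smoothing.* Since $\varphi'(\tau)=\mathrm i\mathbb E[ZF]$ and $\kappa(1+|\tau|)^5=C$, equation (10) and Lemma 1(c,d) give
$$\Big|\varphi'(\tau)+\Big(\tau+\frac{\mathrm i\gamma\tau^2}2\Big)\varphi(\tau)\Big|\le C\varepsilon,\qquad|\tau|\le\varepsilon_0/\varepsilon .$$
Integrating from $\varphi(0)=1$,
$$\big|\varphi(\tau)-e^{-\tau^2/2-\mathrm i\gamma\tau^3/6}\big|\le C\varepsilon\int_0^{|\tau|}e^{-(\tau^2-x^2)/2}dx\le C\varepsilon\min(|\tau|,|\tau|^{-1}).$$
The transform of $\Psi_\gamma$ is $e^{-\tau^2/2}(1-\mathrm i\gamma\tau^3/6)$. It differs from the exponential above by at most $\gamma^2\tau^6e^{-\tau^2/2}\le6\varepsilon\tau^6e^{-\tau^2/2}$. Esseen's inequality with $T=\varepsilon_0/\varepsilon$ completes the proof. ∎

The next theorem describes exactly when the normal limit holds. No negligibility of individual edges or nodes is presupposed.

**Theorem 3.** *Consider any sequence of models with $B\to\infty$. Then $Z\xrightarrow{D}\mathcal N(0,1)$ if and only if*
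$$\text{(L)}\quad\frac1{B^2}\sum_es_ea_e^2\,\mathbf 1\{|a_e|>\delta B\}\to0\ \text{ for every }\delta>0,\qquad\text{and}\qquad\text{(H)}\quad\frac{v_*}B\to0 .$$

*Proof.* Suppose that (L) holds. It then holds along some sequence $\delta_n\to0$. Replacing by zero the $a_e$ with $|a_e|>\delta_nB$ changes $Q$ by $o(B)$ in $L^2$, and does not affect (H). By (2) and $v_*\le2B$, we may therefore assume $\lambda\to0$ whenever (L) holds. If (H) holds too, then $\gamma\le6\theta\to0$, and Theorem 2 gives normality.

Conversely, let $Z\xrightarrow D\mathcal N(0,1)$. We first prove (L). Fix $\delta$ and put $\mathcal L=\{e:|a_e|>\delta B\}$, so that $\sum_{\mathcal L}s_e\le\delta^{-2}$. Write $Q=Q_1+Q_2+Q_3$, where $Q_1=\sum_{\mathcal L}a_eX_e$ and $Q_2$ collects the monomials with no variable in $\mathcal L$. Then $\mathbb EQ_3^2\le2v_*\delta^{-2}=o(B^2)$, and $Q_1,Q_2$ are independent.

Take any subsequence along which $(Q_1,Q_2)/B$ converges in law. By Cramér's theorem, the limit of $Q_1/B$ is normal or constant. But $Q_1$ has an atom of mass at least
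$$\prod_{\mathcal L}\max(p_e,1-p_e)\ge\prod_{\mathcal L}(1-2s_e)\ge e^{-4/\delta^2}.$$
Convergence to a continuous distribution function is uniform, so the limit must be constant. The limit of $Q_2/B$ thus has variance 1, and Fatou's lemma gives $\liminf\mathbb EQ_2^2/B^2\ge1$. As $\mathbb EQ_1^2+\mathbb EQ_2^2\le B^2$, we obtain $\mathbb EQ_1^2=o(B^2)$, which is (L).

To prove (H), we may now assume $\lambda\to0$. Replace the $X_e$ one at a time by independent variables $N_e\sim\mathcal N(0,s_e)$, as in Lindeberg's method. The polynomial $Q$ is affine in each coordinate, the first two moments agree, and the third absolute moments are at most $Cs_e$. Taylor's formula and Rosenthal's inequality give
$$\big|\mathbb Ee^{\mathrm i\tau Q(X)/B}-\mathbb Ee^{\mathrm i\tau Q(N)/B}\big|\le\frac{C|\tau|^3}{B^3}\sum_es_e\big(|a_e|^3+w_e^{3/2}+w_e\big)\le C|\tau|^3\lambda .$$
So $Q(N)/B\xrightarrow D\mathcal N(0,1)$. Diagonalizing this Gaussian polynomial shows that its fourth moment is bounded and that its third moment is $3c_1+r_3$. The third moment therefore tends to 0, and $\gamma\to0$ by Lemma 1(c). Lemma 1(a) then gives (H). ∎

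In the setting of ORL we obtain the following rates.

**Corollary 1.** *Under Assumption 1, for $n\ge3$ and every $\mathbf p^0$,*
$$d_K\le C_c/\mathbb SW\le C_c'\,n^{-1/2}.$$
*If $\max_i|\Delta_i|=o(n)$, then $d_K\sim\gamma/(6\sqrt{2\pi})\asymp1/\mathbb SW$. If $\mathbf p=\mathbf p^0$, then $\gamma\asymp n^{-1/2}$ and $\varepsilon=O(n^{-1})$.*

*Proof.* Here $v_i\asymp n$, $u_i\asymp n^2$ and $B^2\asymp|a|_2^2+n^3$. Thus $\gamma\le6\theta=O(n/B)$, and (2) gives $\lambda=O((\sqrt n+\max_i|\Delta_i|)/B)$. As $|\Delta_i|\le n$, it only remains to show that $\gamma\gtrsim n/B$. We have
$$\sum_i\Delta_ib_i\ge|a|_2^2-n|a|_2,\qquad(n-2)\sum_i\Delta_i^2\le\sum_{i<j}(\Delta_i+\Delta_j)^2\le C_c(|a|_2^2+n^2).$$
If $|a|_2\ge2n$, the Cauchy–Schwarz inequality gives $\sum_ib_i^2\gtrsim n|a|_2^2$. Since $\sum_iu_iv_i\asymp n^4$, we get $\gamma B^3\gtrsim nB^2$ in all cases. ∎

**Remark 2.** The argument of ORL requires the linear part of $Q$ to dominate. Under Assumption 1 with $\mathbf p=\mathbf p^0$, that part has variance $O(n^2)$, while $B^2\asymp n^3$. The proofs above do not rely on their theorem, and they allow either part to dominate.

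### 2.2 Test and power

We turn to testing $H_0:\mathbf p=\mathbf p^0$. Under $H_0$ we have $|a_e|\le1$, which simplifies the results.

**Corollary 2.** *Under $H_0$, for arbitrary $\mathbf p^0$:*

(i) *if $B\to\infty$, then $Z\xrightarrow D\mathcal N(0,1)$ if and only if $v_*=o(B)$;*

(ii) *$d_K\le C(\gamma+1/B)$;*

(iii) *if $\gamma\to0$ and $\gamma B\to\infty$, then $d_K\sim\gamma/(6\sqrt{2\pi})$.*

*Proof.* Condition (L) is automatic, which gives (i). Since $w_{ij}=(v_i-s_{ij})+(v_j-s_{ij})$, we have $\sum_es_ew_e^2\le2\sum_iu_iv_i\le2\gamma B^3$. The Cauchy–Schwarz inequality then gives $\lambda\le2/B+2\sqrt{\gamma/B}$. We may assume $B\ge1$, in which case Lemma 1(a) gives $\theta\le3$ and $\theta^3\le8(B^{-3}+\gamma)$. Apply Theorem 2. ∎

Let $Z_0,\gamma_0,\varepsilon_0$ be computed with $\mathbf p=\mathbf p^0$, and let $t_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The test of ORL rejects when $Z_0>t_{1-\alpha}$. By Theorem 2, its level is
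$$\alpha+\frac{\gamma_0}6(t_{1-\alpha}^2-1)\Phi'(t_{1-\alpha})+O(\varepsilon_0).$$
The second term is nonnegative at the usual levels. A Cornish–Fisher correction removes it.

**Corollary 3.** *The test that rejects when $Z_0>t_{1-\alpha}+\gamma_0(t_{1-\alpha}^2-1)/6$ has level within $C_\alpha\varepsilon_0$ of $\alpha$. Under Assumption 1, this error is $O(n^{-1})$. If $W_\alpha$ is the corresponding threshold for $W$, the power against any $\mathbf p$ is*
$$1-\Psi_\gamma\big((W_\alpha-\mathbb E_{\mathbf p}W)/\mathbb S_{\mathbf p}W\big)+O(\varepsilon).$$

*Proof.* By Taylor's formula, $\Psi_{\gamma_0}$ equals $1-\alpha+O_\alpha(\gamma_0^2)$ at the threshold, and $\gamma_0^2\le6\varepsilon_0$. The statements follow from Theorem 2 and Corollary 1. ∎

### 2.3 Case of sparse graphs

For sparse null models, normality can be read from the expected degrees alone, with no assumption on $B$.

**Proposition 1.** *Assume $H_0$ and $p_{ij}\le1/3$. Put $\mu_*=\max_i\mu_i$ and $\bar\mu=n^{-1}\sum_i\mu_i$.*

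(i) *$Z\xrightarrow D\mathcal N(0,1)$ if and only if $(1+\mu_*)^2=o\big(\sum_i(\mu_i+\mu_i^2)\big)$.*

(ii) *If $\mu_*=O(\bar\mu)$, this condition reduces to $n\bar\mu\to\infty$, and $\varepsilon=O((n\bar\mu)^{-1/2})$. If moreover $\bar\mu\to\infty$, then $d_K\sim\gamma/(6\sqrt{2\pi})\asymp n^{-1/2}$.*

*Proof.* We have $v_i\asymp\mu_i$, $1/3\le a_e\le1$ and $v_i^2-v_i/4\le u_i\le v_i^2$. Hence $B^2\asymp\sum_i(\mu_i+\mu_i^2)$ and $\sum_es_e\le9B^2$. The empty graph has probability at least $e^{-36B^2}$, so normality forces $B\to\infty$. Corollary 2(i) now gives (i).

In case (ii), $B^2\asymp n\bar\mu(1+\bar\mu)$. Then (2) gives $\lambda=O((n\bar\mu)^{-1/2})$. Lemma 1(a) gives $\gamma=O(n^{-1/2})$ and $\theta\gamma=O(n^{-1})$, and $\bar\mu\le n$. Finally, if $\bar\mu\to\infty$, then $\gamma B^3\ge\sum_i(v_i^3-v_i^2/4)\gtrsim n\bar\mu^3$. ∎

**Remark 3.** Proposition 1 of ORL concerns probabilities of order $n^{-a}$ on a fraction $n^{-b}$ of the pairs, with $a+b<2$. Some condition on the position of these pairs is needed. If $a=1/2$, $b=1$ and they all contain node 1, then (i) fails and $Z$ is not asymptotically normal.

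#### Illustration

Consider the power-law null model $p_{ij}=(ij)^{-\chi}/3$ with $0\le\chi<1$. Here $\mu_i\asymp n^{1-\chi}i^{-\chi}$, so $Z$ is asymptotically normal exactly when $\chi\le1/2$.

In that range, $B^2\asymp\sum v_i^2$ and $\gamma B^3=\sum v_i^3+O(B^2)$. Moreover $\sum v_i^3/\sum v_i^2\ge\sum v_i^2/\sum v_i\to\infty$. Corollary 2(iii) gives $d_K\asymp\sum i^{-3\chi}/(\sum i^{-2\chi})^{3/2}$, that is:

| $\chi$ | $[0,1/3)$ | $1/3$ | $(1/3,1/2)$ | $1/2$ |
|---|---|---|---|---|
| order of $d_K$ | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-3(1-2\chi)/2}$ | $(\log n)^{-3/2}$ |

Eigenvalue and fourth-order bounds for quadratic forms contain a term of order at least $\sqrt{r_4}\gtrsim(v_*/B)^2$. The latter is of order $n^{2\chi-1}$ for $\chi<1/2$, and $1/\log n$ for $\chi=1/2$. Such bounds therefore miss the true rate whenever $\chi>1/4$.

## 3 Logistic random graph models

Suppose now that $\operatorname{logit}p_e=x_e^\top\beta$, with known covariates $x_e\in\mathbb R^d$ and unknown $\beta$. All of these, including $d\ge1$, may depend on $n$. We work under the null hypothesis, so that $a_e=1-2p_e$.

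A hat means that a quantity is evaluated at the maximum likelihood estimator $\hat\beta$. The plug-in statistic used by ORL is
$$\hat Z=\frac1{2\hat B}\Big(\sum_i(D_i-\hat\mu_i)^2-2\sum_e\hat s_e\Big).$$

### 3.1 Asymptotic normality

Let $J=\sum_es_ex_ex_e^\top$, $y_i=\sum_{e\ni i}s_ex_e$ and $y_0=\sum_es_ea_ex_e$. Define
$$h=\max_ex_e^\top J^{-1}x_e,\qquad\mathsf m=\frac1{2B}\sum_{i=1}^ny_i^\top J^{-1}y_i,\qquad\nu=\frac{y_0^\top J^{-1}y_0}{B^2}.$$

**Assumption 2.** The matrix $J$ is invertible, $d^2h\to0$, $d\theta^2\to0$ and $\sum_es_e^2=O(B^2)$.

The last condition holds under Assumption 1, and also when all $p_e\le1/3$. For fixed $d$, the first limit is the usual leverage condition, and the second is the normality condition of Corollary 2(i).

**Theorem 4.** *Under Assumption 2, $\hat\beta$ exists with probability tending to one, and the following hold.*

(i) *If $\mathsf m\to\mathsf m_\infty<\infty$ and $\nu\to\nu_\infty$, then $\hat Z\xrightarrow D\mathcal N(-\mathsf m_\infty,1-\nu_\infty)$. If $\mathsf m\to\infty$, then $\hat Z\to-\infty$ in probability. Hence $\hat Z\xrightarrow D\mathcal N(0,1)$ if and only if $\mathsf m\to0$ and $\nu\to0$.*

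(ii) *If $\limsup\nu<1$, then $(\hat Z+\hat{\mathsf m})/\sqrt{1-\hat\nu}\xrightarrow D\mathcal N(0,1)$.*

*Proof.* After a linear change of parameter, $J=I$ and $|x_e|^2\le h$, where $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Put
$$\xi=\Sigma^{-1/2}X,\qquad g=\Sigma^{1/2}a,\qquad K=\Sigma^{1/2}(A+2I)\Sigma^{1/2},\qquad\Pi_{ef}=\sqrt{s_es_f}\,x_e^\top x_f .$$
Then $\Pi$ is an orthogonal projection of rank $d$, and
$$nW=\xi^\top K\xi,\qquad\operatorname{tr}(\Pi K)=2B\mathsf m,\qquad|\Pi g|^2=\nu B^2 .$$
Moreover $|g|\le B$, $\|K\|\le2v_*$ and $\|K\|_F^2\le2B^2+4\sum_es_e^2=O(B^2)$.

*The estimator.* The score $S=\sum_ex_eX_e$ satisfies $\mathbb E|S|^2=d$. Moving a linear predictor by $x$ multiplies the Bernoulli variance by a factor in $[e^{-|x|},e^{|x|}]$. So for $|\delta|\le h^{-1/2}$, the log-likelihood increment from $\beta$ to $\beta+\delta$ is at most $S^\top\delta-|\delta|^2/6$. This is negative on the sphere of radius $6|S|+1$, and that radius is below $h^{-1/2}$ with probability tending to one. By strict concavity $\hat\beta$ exists, and $\delta=\hat\beta-\beta$ satisfies $|\delta|=O_P(\sqrt d)$.

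On the same event, $\hat p_e-p_e=s_ex_e^\top\delta+\varrho_e$ with $|\varrho_e|\le2s_e(x_e^\top\delta)^2$. Thus $\sum_e\varrho_e^2/s_e\le4h|\delta|^4=o_P(1)$. Together with the likelihood equation, this gives
$$\Sigma^{-1/2}(\hat p-p)=\Pi\xi+\zeta,\qquad\zeta=(I-\Pi)\Sigma^{-1/2}\varrho,\qquad|\zeta|=o_P(1). \tag{11}$$

*The sum of squares.* We have $\mathbb E|K(I-\Pi)\xi|^2\le\|K\|_F^2=O(B^2)$. So (11) yields
$$\sum_i(D_i-\hat\mu_i)^2=nW+\xi^\top\Gamma\xi+o_P(B),\qquad\Gamma=\Pi K\Pi-\Pi K-K\Pi .$$
The variable $\xi^\top\Gamma\xi$ has mean $-2B\mathsf m$ and variance at most $2\|\Gamma\|_F^2+\sum_e\Gamma_{ee}^2/s_e$. Now $\Gamma_{ee}$ is the inner product of column $e$ of $\Pi$ with column $e$ of $\Pi K\Pi-2\Pi K$. The first of these columns has squared norm $\Pi_{ee}\le hs_e$. The variance is therefore at most $C(1+h)dv_*^2=o(B^2)$.

*The centring.* We have $\hat s_e-s_e=a_e(\hat p_e-p_e)-(\hat p_e-p_e)^2$, and
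$$\sum_e(\hat p_e-p_e)^2\le9\sum_es_e^2(x_e^\top\delta)^2\le9\Big(\sum_es_e^2\Big)^{1/2}\sqrt h\,|\delta|^2=o_P(B).$$
By (11), $\sum_e(\hat s_e-s_e)=g^\top\Pi\xi+o_P(B)$. Combining these facts with (1),
$$\frac{\hat B}B\hat Z=\frac{Q'}B-\mathsf m+o_P(1),\qquad Q'=Q-g^\top\Pi\xi. \tag{12}$$
The polynomial $Q'$ has the same form as $Q$, with linear coefficients $a_e-x_e^\top y_0$. These are bounded by $1+\sqrt hB=o(B)$, and the variance of $Q'$ is $(1-\nu)B^2$. If $\limsup\nu<1$, Theorem 3 gives $Q'/(B\sqrt{1-\nu})\xrightarrow D\mathcal N(0,1)$. If $\nu\to1$, then $Q'/B\to0$ in probability.

*The estimated constants.* The matrix $\Lambda=(\hat\Sigma\Sigma^{-1})^{1/2}$ satisfies $\|\Lambda-I\|=O_P(\sqrt{dh})$. Hence $|\hat g-g|=o_P(B)+O_P(\sqrt d)=o_P(B)$ and $\sum\hat u_i=(1+o_P(1))\sum u_i$. It follows that $\hat B/B\to1$ in probability. With (12) this proves (i), the equivalence following by passing to subsequences.

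Finally, $\hat K=\Lambda K\Lambda$, and $\hat\Pi$ projects onto the image under $\Lambda$ of the range of $\Pi$. So $\|\hat\Pi-\Pi\|=O_P(\sqrt{dh})$, and $\hat\nu-\nu=o_P(1)$. As both projections have rank $d$,
$$2|\hat B\hat{\mathsf m}-B\mathsf m|=|\operatorname{tr}(\hat\Pi\hat K)-\operatorname{tr}(\Pi K)|=O_P(d\sqrt{dh}\,v_*)=o_P(B).$$
Inserting this in (12) proves (ii). ∎

### 3.2 Particular cases

We always have $\mathsf m\le dv_*/B$ and $\nu\le\sum_es_e/B^2$. Under Assumptions 1 and 2, the plug-in test of ORL is therefore valid when $d=o(\sqrt n)$. The next two examples show that neither the bound on $d$ nor the density of the graph can be dropped.

**Many covariates.** Split the nodes into $d=o(n^{2/3})$ groups of equal size. Let $x_{ij}$ be the sum of the group indicator vectors of $i$ and $j$, and let $\beta=0$. Then $J\succeq n(n-2)I/(4d)$, so Assumption 2 holds, and $\nu=0$. The range of $\Pi$ lies in that of $K$, whose nonzero eigenvalues are $(n-2)/4$ and $(n-1)/2$. Hence $\mathsf m\asymp d/\sqrt n$, and $\hat Z$ is asymptotically standard normal if and only if $d=o(\sqrt n)$.

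**Bounded mean degree.** Take $p_{ij}=\mu/n$ with $\mu>0$ fixed, and fit only an intercept. Then Assumption 2 holds, $B^2\sim n\mu(1+\mu)/2$, $\mathsf m\to0$ and $\nu\to1/(1+\mu)$. Thus $\hat Z\xrightarrow D\mathcal N(0,\mu/(1+\mu))$, and the uncorrected test is conservative at the usual levels.

In both examples, Theorem 4(ii) restores the nominal asymptotic level.

## A Appendix

### A.1 Proof of Lemma 1

(a) Since $u_i\ge v_i^2-v_i/4$, any $v_i\ge1/2$ satisfies $v_i^2\le2u_i\le4B^2$. This gives both bounds on $v_*$. Next, $b_i^2\le v_i\sum_{e\ni i}s_ea_e^2$, so $\gamma B^3\le v_*(6|a|_2^2+\sum_iu_i)\le6v_*B^2$.

(b) By Jensen's inequality, $|(Px)_e|^r\le(2v_*)^{r-1}\sum_{f\sim e}s_f|x_f|^r$. Multiply by $s_e$ and sum over $e$.

(c) The first two identities are immediate. We have
$$B^3c_1=\sum_ib_i^2-2\sum_es_e^2a_e^2=\sum_ib_i^2+O(B^2).$$
The trace of $P^3$ is the sum of $s_es_fs_{f'}$ over ordered triples of mutually adjacent pairs. Such a triple is a star or a triangle. The stars centred at $i$ contribute $\sum_{e\ne f\ni i}s_es_f(v_i-s_e-s_f)=u_iv_i+O(u_i)$. A triangle is determined by two of its sides, so the triangles contribute at most $\sum_iu_i/4$. Thus $B^3r_3=\sum_iu_iv_i+O(B^2)$. This proves (c), and shows that $0\le r_3\le\gamma+C/B$.

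(d) By (a), $\theta\le3$ and $\theta^4\le8\theta(B^{-3}+\gamma)\le C\varepsilon$. Since $(Pa)_{ij}=b_i+b_j-2s_{ij}a_{ij}$,
$$B^4c_2=|Pa|_2^2\le3\sum_iv_ib_i^2+B^2\le\varepsilon B^4 .$$
The matrix $A+2I$ is the Gram matrix of the indicator vectors of the pairs. So the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, which are those of $P$, lie in $[-1/2,2v_*]$. On this interval $x^4\le2v_*x^3+(1+v_*)x^2$. Therefore $r_4\le2\theta r_3+\theta r_2/B\le C\varepsilon$. ∎

### A.2 Proof of Lemma 2

For $|\tau|\le1$, the Cauchy–Schwarz inequality suffices. We first prove the bound with no frozen coordinate, assuming only that
$$|\tau|\ge1,\qquad\theta^4|\tau|\le1,\qquad\lambda|\tau|\le c_*, \tag{13}$$
where $c_*$ is a small absolute constant. In particular $1+v_*\le B$. Put $t=\tau/B$ and $F=e^{\mathrm itQ}$.

*Step 1: symmetrization.* We combine the noise stability formula (see O'Donnell, 2014) with a symmetrization in the spirit of Götze (1979). Obtain $Y'$ from $Y$ by resampling each coordinate independently with probability $1/2$, and put $X'=Y'-p$. If $F_j$ is the Hoeffding component of $F$ of order $j$, then
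$$\mathcal S:=\mathbb Ee^{\mathrm it(Q(X)-Q(X'))}=\sum_j2^{-j}\|F_j\|_2^2 .$$
The polynomial $H$ is orthogonal to $F_j$ for $j>3$. Hence $|\mathbb E[HF]|\le\|H\|_2\sqrt{8\mathcal S}$, and it suffices to prove that $\mathcal S\le C|\tau|^{-10}$.

Let $\bar X=(X+X')/2$, $\bar G_e=a_e+(A\bar X)_e$ and $I_e=\mathbf 1\{Y_e\ne Y_e'\}$. As $Q$ is quadratic,
$$Q(X)-Q(X')=\sum_e(X_e-X_e')\bar G_e .$$
The vector $\bar X$ determines the $I_e$. Given $\bar X$, the differences $X_e-X_e'$ with $I_e=1$ are independent uniform signs. Setting $\psi_e=\sin(t\bar G_e)$, we obtain
$$\mathcal S=\mathbb E\prod_{e:I_e=1}\cos(t\bar G_e)\le\mathbb Ee^{-V/2},\qquad V=\sum_eI_e\psi_e^2. \tag{14}$$

Let $U=\sum_es_e\psi_e^2$. The variable $I_e$ has mean $s_e$ and is independent of $\bar G_e$, so $\mathbb EV=\mathbb EU$. Since $\bar X_e$ has variance $3s_e/4$, the sum $\sum_es_e\mathbb E\bar G_e^2$ lies in $[B^2,3B^2/2]$. By Rosenthal's inequality, $\sum_es_e\mathbb E|\bar G_e|^3\le C\lambda B^3$. The inequalities $x^2-|x|^3\le\sin^2x\le x^2$ then give, for $c_*$ small enough,
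$$\tau^2/2\le\mathbb EV=\mathbb EU\le3\tau^2/2. \tag{15}$$

*Step 2: auxiliary moments.* The variables $\zeta_e=(Y_e,Y_e')$ are independent. Let $\omega_e$ be $4s_e$ plus the indicator that $Y_e$ or $Y_e'$ differs from a fixed most likely value of $Y_e$. This event has probability at most $2\min(p_e,1-p_e)\le4s_e$. Thus
$$\max(I_e,s_e)\le\omega_e\le2,\qquad\mathbb E\omega_e\le8s_e .$$
Moreover, given $\zeta_e$, an independent copy differs from it with probability at most $\omega_e$. Define
$$L_i=\sum_{e\ni i}\omega_e,\qquad L=\max_iL_i,\qquad\Omega_i=\sum_{e\ne f\ni i}\omega_e\omega_f,\qquad\Omega=\sum_i\Omega_i,$$
where the sum defining $\Omega_i$ runs over ordered couples of distinct pairs that both contain $i$. We claim that, for integers $q\ge4$,
$$\|\Omega\|_q\le C_qB^2,\qquad\|L\|_q\le C_qB\sqrt\theta. \tag{16}$$

Given any $2q$ or fewer of the $\omega_e$, the conditional mean of $L_i$ is at most $C_q(1+v_*)$. That of $\Omega$ is at most $128B^2+C_q(1+v_*)\le C_qB^2$. As in Janson et al. (2004), expand all factors of a product but the last into monomials, condition on the variables of each monomial, and repeat. This gives
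$$\mathbb E\Omega^q\le C_qB^{2q},\qquad\mathbb E[\Omega_iL_i^{q-2}]\le C_q(1+v_*)^{q-2}\,\mathbb E\Omega_i .$$
Since $L_i^2\le\Omega_i+2L_i$, we have $L_i^2\le2\Omega_i$ whenever $L_i\ge4$. Therefore
$$\mathbb EL^q\le4^q+2\sum_i\mathbb E[\Omega_iL_i^{q-2}]\le C_qB^q\theta^{q-2}\le C_qB^q\theta^{q/2},$$
which proves (16).

*Step 3: concentration.* Let $T=\sum_e\pi_e\psi_e^2$ be either $U$ or $V$, so that $\pi_e\le\omega_e$. Replace $\zeta_f$ by an independent copy $\zeta_f^\circ$, with indicator $I_f^\circ$. This changes $\psi_e$ only when $e\sim f$, and then by at most $|t|$. Hence
$$|T-T^{(f)}|\le(I_f+I_f^\circ)\psi_f^2+\mathbf 1\{\zeta_f^\circ\ne\zeta_f\}\sum_{e\sim f}\pi_e\big(2|t||\psi_e|+t^2\big).$$
By the Cauchy–Schwarz inequality and $\sum_{e\sim f}\omega_e\le2L$,
$$\mathbb E\big[(T-T^{(f)})^2\mid\zeta\big]\le C\Big\{(I_f+s_f)\psi_f^2+t^2L\,\omega_f\sum_{e\sim f}\pi_e\psi_e^2+t^4L\,\omega_f\sum_{e\sim f}\omega_e\Big\}.$$
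The sum over $f$ is at most $C\{(1+t^2L^2)(U+V)+t^4L\Omega\}$.

Take $q=80$ and set $y=\tau^{-2}(\|U-\mathbb EU\|_q+\|V-\mathbb EV\|_q)$. By (15), $\|U+V\|_q\le\tau^2(3+y)$. Theorem 1, Hölder's inequality and (16) give
$$y^2\le C\big\{(\tau^{-2}+\theta)(3+y)+B^{-1}\big\}\le C|\tau|^{-1/4}(1+y),$$
where we used $B^{-1}\le\theta\le|\tau|^{-1/4}$. It follows that $y\le C|\tau|^{-1/8}$. By (15) and Markov's inequality,
$$\mathbb P(V\le\tau^2/4)\le(4y)^{80}\le C|\tau|^{-10}.$$
Thus (14) gives $\mathcal S\le e^{-\tau^2/8}+C|\tau|^{-10}\le C|\tau|^{-10}$, as required.

*Step 4: frozen coordinates.* Assume $\varepsilon\le\varepsilon_0$, and freeze a set $\mathcal F$ of at most two coordinates. Up to an additive constant, $Q$ becomes a polynomial $\tilde Q$ of the same form, with $\tilde s_e=0$ on $\mathcal F$. The other linear coefficients change by at most 2. They change only on pairs adjacent to $\mathcal F$, whose $s_e$ sum to at most $4v_*$. Since $s_ea_e^2\le(s_e|a_e|^3)^{2/3}$ and $v_*\le2B$,
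$$\mathbb E(Q-\tilde Q)^2\le\sum_{e\in\mathcal F}s_ea_e^2+20v_*\le C\lambda^{2/3}B^2 .$$
For $\varepsilon_0$ small, the parameters of $\tilde Q$ therefore satisfy $B/2\le\tilde B\le2B$ and $\tilde\lambda\le C\lambda$. By Lemma 1(d), also $\tilde\theta^4\le16\theta^4\le C\varepsilon$.

Put $\tilde\tau=\tau\tilde B/B$. If $|\tau|\le\varepsilon_0/\varepsilon$ and $\varepsilon_0$ is small enough, then either $|\tilde\tau|\le1$, or (13) holds for $\tilde Q$ and $\tilde\tau$. The bound already proved applies to $\tilde Q$, and $|\tilde\tau|\ge|\tau|/2$. ∎
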